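# How Many Unit Commitment Solves Does an Exact Aggregation of Electric Vehicles Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Unit Commitment (UC) problem, a large fleet of Electric Vehicles (EVs) is usually replaced by a small aggregated model, which can be refined between calls to the UC solver. We determine how many calls are needed to reach the exact optimum when production is convex. Over $T$ time slots, $T$ calls with $(T+1)^4$ generalized polymatroid inequalities each always suffice, whatever the fleet, the production units and the numerical data. Conversely, $\Omega(T)$ calls are necessary with any linear relaxations of polynomial size, even with auxiliary variables and randomization. For models of size $s$, superpolynomial and subexponential in $T$, the optimal number is $(1+o(1))\frac{T}{\log_2 s}\log_2\frac{T}{\log_2 s}$. The optimal scheme selects its cuts in exponential time. A polynomial-time variant needs $O(T)$ calls in expectation when the marginal prices are polynomially bounded integers, which is also optimal.

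## I. INTRODUCTION

### A. Context

The charging profiles available to a fleet form a Minkowski sum of polytopes, one per vehicle. With millions of vehicles, this sum cannot be written out in a UC model. It is a generalized polymatroid (g-polymatroid) [1], [2], so $2^{T+1}-2$ inequalities describe it, but this is still too many for a week of hourly slots.

Arvis, Beaude, Gast, Gaubert and Gaujal [1] proposed to solve the UC problem with a relaxation of the fleet, to add a large batch of g-polymatroid inequalities, and to repeat. On European data, their loop stops after a handful of solves. Its only guarantee is the total number of inequalities, since the polynomial bound of [1] concerns a different algorithm. They ask how many facets EV polytopes really have, whether they admit parsimonious approximations, and whether other flexibilities can be covered.

We study the question underlying these: *if the UC solver only accepts a fleet model of size $s$, how many solves does the exact optimum require, and which models are best?*

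### B. Contribution

Our main result (Theorem 1) answers this question for convex production, among all linear relaxations of the fleet.

- For models of sufficiently large polynomial size, the answer is $\Theta(T)$. The upper bound depends on $T$ alone.
- For larger models, we obtain the leading constant. It is attained by plain g-polymatroid inequalities. Virtual batteries, clusters of users and other relaxations with auxiliary variables thus gain nothing asymptotically in the worst case.

We also give a polynomial-time scheme (Theorem 2) and extend the upper bound to hydropower and lossy storage (Remark 1). For some fleets, every exact linear model has $\Omega(2^T/\sqrt T)$ coefficients (Corollary 1). Two vehicles suffice to make all $2^{T+1}-2$ inequalities facets, and to make the loop of [1] exponential when ties are broken unfavorably (Proposition 2).

### C. Related work

The g-polymatroid structure was found by Mukhi et al. [2] and, as reported in [1], by Koshevoy. Angeli et al. [3] obtained small exact models under technical conditions on the fleet.

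The polynomial bound of [1] rests on the oracle algorithm of Dadush et al. [4]. It counts separation queries, and depends on the number of units, the number of vehicles and the size of the coefficients. For loops that re-solve a relaxation, Chandrasekaran et al. [5] proved a polynomial bound for perfect matchings, whereas Kelley's method can be exponential [6].

The closest upper bound we know is Clarkson's [7], with the trade-off of Assadi et al. [8]. Applied to $2^{T+1}$ inequalities in dimension $T$, it gives $O(T^2/\log T)$ solves of polynomial size. Braverman et al. [9] study the related communication problem of deciding whether two convex hulls meet, using nets and triangulations. The lower bounds of [8], [9] are for communication and streaming models, and do not concern EV polytopes.

Our upper bound combines the halving algorithm [10] with $\varepsilon$-nets [11], applied to the orderings of the marginal prices. Oki and Sakaue [12] also exploit the fact that only this ordering matters, in online inverse optimization. The polynomial-time scheme borrows a thickened-volume potential from contextual search [13], and dimension reduction from Jiang [14].

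Counting parameters is a known way to bound the size of one extended formulation [15], [16]. We show that it can be applied $\Theta(T)$ times in succession to the same fleet, against models chosen adaptively.

### D. Organisation of the paper

Section II defines the problem and the schemes we compare. Section III collects the g-polymatroid tools. Section IV states the main theorem and proves the upper bounds, and Section V proves the lower bounds. Section VI discusses limitations.

## II. THE UC PROBLEM AND AGGREGATED MODELS

Let $\mathcal T=\{1,\dots,T\}$ with $T\ge2$, and let $n=T+1$. We write $p(A)=\sum_{t\in A}p_t$ and $x^+=\max(x,0)$. The logarithm $\log$ is in base 2.

### A. Modeling the UC problem

We use the convex model of [1]. Vehicle $i\in\{1,\dots,N\}$ has a nonempty constraint set
$$\mathcal P^i=\{p\in\mathbb R^T:\ \underline p^i_t\le p_t\le\overline p^i_t,\ \ \underline s^i_t\le p_1+\dots+p_t\le\overline s^i_t\ \ \forall t\},$$
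and the fleet has the constraint set $\mathcal P=\sum_i\mathcal P^i$. Production unit $m$ has a polytope $\mathcal Z^m\subset\mathbb R^T$ and a cost vector $c^m$. Given the residual demand $D$, the cost of serving a charging profile is the convex function
$$\varphi(p)=\min\Big\{\sum_m c^m\cdot z^m:\ \sum_m z^m=D+p,\ z^m\in\mathcal Z^m\Big\}.$$
The UC problem is to attain $\mathrm{OPT}=\min_{p\in\mathcal P}\varphi(p)$, which we assume finite.

### B. Aggregating EV constraints

**Definition 1.** A **model** of the fleet is a set containing $\mathcal P$ of the form
$$Q=\{p\in\mathbb R^T:\ \exists y,\ Fp+F'y\le a\}.\tag{1}$$
Its **size** is the number of nonzero entries of $F$, $F'$ and $a$. These entries are arbitrary real numbers.

**Definition 2.** A **scheme of size $s$** knows the fleet and accesses production only through a solver. In **round** $j$, it chooses a model $Q_j$ of size at most $s$, using the previous answers. The solver returns an arbitrary minimizer $p_j$ of $\varphi$ over $Q_j$, with its dispatch and its cost. The round is **exact** if $\varphi(p_j)=\mathrm{OPT}$.

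Let $R(T,s)$ be the least $R$ such that some deterministic scheme of size $s$ has an exact round among its first $R$, for every fleet, production system and solver.

**Lemma 1.** *If a convex combination of $p_1,\dots,p_j$ lies in $\mathcal P$, then the same combination of the returned solutions is optimal for the UC problem, and one of these rounds is exact.*

*Proof.* The combination is feasible, and each of its terms costs at most $\mathrm{OPT}$. ∎

## III. GENERALIZED POLYMATROIDS AND CHAINS

Let $V=\{1,\dots,n\}$, and extend every $p\in\mathbb R^T$ by a last coordinate equal to $-p(\mathcal T)$. We use the following known facts [1, Sec. III], [2], [17, Ch. 14]. The function $f(A)=\max_{p\in\mathcal P}p(A)$ is submodular on $2^V$, and
$$\mathcal P=\{p:\ p(A)\le f(A)\quad\forall\,\emptyset\ne A\subsetneq V\}.\tag{2}$$

For $c\in\mathbb R^V$, let $h(c)=\max_{p\in\mathcal P}c\cdot p$. A vector $c\in\mathbb R^T$ is extended by $c_n=0$. The **chain** of an ordering $\sigma$ of $V$ consists of the sets $A_i=\{\sigma(1),\dots,\sigma(i)\}$, $1\le i\le T$. If $c$ is nonincreasing along $\sigma$, the greedy algorithm gives
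$$c\cdot p-h(c)=\sum_{i=1}^{T}\big(c_{\sigma(i)}-c_{\sigma(i+1)}\big)\big(p(A_i)-f(A_i)\big).\tag{3}$$

We say that $c$ **separates** $p$ if $c\cdot p>h(c)$. This is unchanged if we add a constant to all entries of $c$, or multiply $c$ by a positive number. We say that $p$ **violates** a family of sets if $p(A)>f(A)$ for some member $A$, and **satisfies** it otherwise. Identity (3) yields the next lemma.

**Lemma 2.** *If $c$ separates $p$ and is nonincreasing along $\sigma$, then $p$ violates the chain of $\sigma$.*

**Lemma 3.** *Let $\mathcal F$ be a random family of subsets of $V$, and let $\rho\ge1$ be an integer. Draw $\rho n^2$ independent copies of $\mathcal F$. With probability at least $1/2$, every $p$ that satisfies all the copies has $\Pr[p\text{ violates }\mathcal F]\le1/\rho$.*

*Proof.* Call $\{A:p(A)>f(A)\}$ the pattern of $p$, and choose one point for each pattern. After a small increase of the right-hand sides of (2), these points lie in distinct open cells of an arrangement of fewer than $2^n$ hyperplanes in $\mathbb R^T$. Hence there are at most $2^{n^2}$ patterns.

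A pattern with violation probability above $1/\rho$ avoids all the copies with probability at most $(1-1/\rho)^{\rho n^2}\le e^{-n^2}$. A union bound concludes, as $(2/e)^{n^2}\le1/2$. ∎

## IV. SOLVING THE UC PROBLEM IN A LINEAR NUMBER OF ROUNDS

**Theorem 1.** *We have $R(T,n^5)\le T$. Moreover, let $T\to\infty$ and $s\ge n^5$ with $\ell:=\log s=o(T)$, and put $\lambda=\log(T/\ell)$. Then*
$$(1-o(1))\,\frac{T\lambda}{\ell+\log T}\ \le\ R(T,s)\ \le\ (1+o(1))\,\frac{T\lambda}{\ell-4\log T}.\tag{4}$$
*The upper bounds use only inequalities from (2), and produce an optimal solution. The lower bound also holds, with probability at least $1/2$, for randomized schemes. It uses two production units and $s\cdot\operatorname{poly}(T)$ vehicles that never discharge.*

For $s=T^a$ with fixed $a>5$, the number of rounds is asymptotically between $T/(a+1)$ and $T/(a-4)$. When $\ell/\log T\to\infty$, both sides of (4) are equivalent to $T\lambda/\ell$.

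Listing all vehicles gives an exact model of size $O(NT)$, and then one round suffices. By the theorem, shrinking that model by a factor polynomial in $T$ can already force the full number of rounds.

### A. An optimal scheme

Fix integers $b\ge1$ and $\rho\ge2$. A **candidate** is an ordered partition $B=(B_1,B_2,\dots)$ of $V$ into blocks of size $b$, the last one possibly smaller. Its family is
$$\mathcal F(B)=\{B_1\cup\dots\cup B_{i-1}\cup S:\ i\ge1,\ \emptyset\ne S\subseteq B_i\}\setminus\{V\}.$$
This family has at most $n2^b$ members. It contains the chain of every ordering that refines $B$.

> **Algorithm 1: elimination of price orderings**
>
> Let $\Pi$ be the set of all candidates. For $j=1,2,\dots$, while $\Pi\neq\emptyset$:
> 1. Select at most $\rho n^2$ candidates, such that every point satisfying their families violates $\mathcal F(B)$ for at most $|\Pi|/\rho$ candidates $B\in\Pi$.
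> 2. Let $Q_j$ be given by the inequalities of the selected families, and obtain $p_j$.
> 3. Keep in $\Pi$ only the candidates whose family $p_j$ violates.
>
> Return a convex combination of the iterates that lies in $\mathcal P$.

Step 1 is possible by Lemma 3, applied to the uniform distribution on $\Pi$. A selection can be found by enumeration.

**Proposition 1.** *Algorithm 1 returns an optimal solution. It uses at most $j$ rounds whenever $\rho^j$ exceeds the number of candidates.*

*Proof.* Each round divides $|\Pi|$ by at least $\rho$, which gives the bound.

Suppose that, at the end, the convex hull of the iterates misses $\mathcal P$. Both sets are compact and convex, so one vector $c$ separates all the iterates. Sort $V$ by nonincreasing $c$, and cut this ordering into blocks to get a candidate $B$. By Lemma 2, every iterate violates $\mathcal F(B)$. So $B$ was never removed, contradicting $\Pi=\emptyset$. Lemma 1 concludes. ∎

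*Proof of the upper bounds of Theorem 1.* An inequality of (2) has at most $n$ nonzero coefficients, including its right-hand side.

Take $b=1$ and $\rho=n$. Each model has at most $n^3T\le n^4$ inequalities, hence size at most $n^5$. There are $n!<n^T$ candidates, so $T$ rounds suffice.

For (4), take $b=\lceil\ell/\lambda\rceil$ and $\rho=\lfloor s/(n^42^b)\rfloor$, so that the models have size at most $s$. Since $\lambda\to\infty$, we have $b=o(\ell)$. Since $\ell-4\log T\ge\ell/5$, it follows that $\log\rho=(1-o(1))(\ell-4\log T)$. The number of candidates is at most
$$\lceil n/b\rceil^n\le(n\lambda/\ell+1)^n=2^{(1+o(1))T\lambda},$$
and Proposition 1 applies. ∎

**Remark 1 (other flexibilities).** Suppose only that each of the $N$ devices is a linear image of a polytope with at most $r$ facets. This includes linear models of hydropower cascades and lossy batteries.

Consider the hyperplanes of $\mathbb R^T$ orthogonal to the edges of the devices, together with the coordinate hyperplanes. There are at most $M=N2^r+T$ of them, and $h$ is linear on each of their cones. A complete flag of cones is determined by $T-1$ hyperplanes and $T$ signs. So the barycentric subdivision has at most $(2M)^T$ simplicial cones.

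Take these as candidates, each with the $T$ inequalities $c\cdot p\le h(c)$ of its generators. A point separated by a vector of such a cone violates one of these inequalities. There are $\exp(O(T^2\log M))$ patterns. The same proof, with $\rho=n$, gives the exact optimum in $O(T\log M/\log T)$ rounds of size $\operatorname{poly}(T)\log M$.

### B. A polynomial-time scheme

Call $\pi\in\mathbb R^T$ a **marginal price vector** if
$$\varphi(p)\ge\mathrm{OPT}+\pi\cdot p-\min_{p'\in\mathcal P}\pi\cdot p'\qquad\forall p.\tag{5}$$
By linear programming duality, optimal multipliers of the balance equations have this property. The **resolution** of $\pi$ is the ratio of the smallest to the largest nonzero distance between the numbers $0,\pi_1,\dots,\pi_T$. It is $1$ if $\pi=0$.

**Theorem 2.** *Suppose that the data are rational and that the solver returns vertex solutions. There is a randomized scheme of size $4n^5$ that finds an optimal solution in expected polynomial time. If some marginal price vector has resolution $\gamma^*$, unknown to the scheme, then the first exact round occurs after an expected number of*
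$$O\Big(T+T\,\frac{\log(1/\gamma^*)}{\log T}\Big)$$
*rounds.*

The instances of Section V-B have $\gamma^*\ge1/n$, so the term $O(T)$ cannot be improved.

*Proof.* After each round, we test the condition of Lemma 1 by linear programming, and stop if it holds. Call $c\in[0,1]^V$ **$\gamma$-spaced** if any two of its entries are equal or differ by at least $\gamma$. We run phases with $\gamma=n^{-1},n^{-2},n^{-4},\dots$ A phase will end only when no $\gamma$-spaced vector separates all the iterates.

*Description of a phase.* Let $\delta=\gamma/(32n^4)$. We maintain a partition of $V$ into $r$ classes, initially singletons, and identify $\mathbb R^r$ with the vectors constant on classes. Let $C\subseteq[0,1]^r$ be the convex set of vectors separating all the iterates so far, and let $C_\delta=C+[-\delta,\delta]^r$. Repeat the following.

1. If $C$ is empty, end the phase.
2. Otherwise, if two classes $i,i'$ satisfy $|c_i-c_{i'}|\le\gamma/2$ on all of $C$, merge them.
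3. Otherwise, draw $4n^3$ independent points of $C_\delta$, from a distribution within total variation $1/(4n)$ of the uniform one. Sort $V$ by each point, breaking ties by index. Play a round with the resulting chains.

Merges preserve the property that $C$ contains every $\gamma$-spaced vector separating all the iterates.

*Length of a phase.* Let $\Phi=\operatorname{vol}(C_\delta)/(2\delta)^r$. Initially $\Phi\le\delta^{-n}$, and $\Phi\ge1$ while $C\ne\emptyset$. A round cannot increase $\Phi$. Nor can a merge: above each point of the new $C_\delta$, the old one contains a segment of length $2\delta$ in the deleted coordinate.

In step 3, fix two classes. After exchanging them if necessary, $C$ has a point with $c_i-c_{i'}=a>\gamma/2$. Let $\psi$ be the density of $c_i-c_{i'}$ for $c$ uniform in $C_\delta$, and let $|y|\le2\delta$. Convexity gives
$$\psi(y+\theta(a-y))\ge(1-\theta)^{r-1}\psi(y),\qquad 0\le\theta\le1.$$
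Integrating over $\theta$ yields $\psi(y)\le r/(a-y)\le4n/\gamma$. Hence the fraction of $C_\delta$ on which some two coordinates are within $2\delta$ is at most $8n^3\delta/\gamma=1/(4n)$.

By Lemma 3 with $\rho=4n$, the following holds with probability at least $1/2$: the new iterate violates the chains of at most a fraction $2/(4n)$ of $C_\delta$. This includes the sampling error.

Now let $c$ lie in the new $C_\delta$. It is within $\delta$, coordinatewise, of a vector $c'$ separating the new iterate. If the coordinates of $c$ are more than $2\delta$ apart, then $c$ and $c'$ have the same ordering, and the iterate violates the chain of $c$ by Lemma 2. So, with probability at least $1/2$, the round multiplies $\Phi$ by at most $3/(4n)$. The phase therefore has $O(n\log(1/\delta)/\log n)$ rounds in expectation.

*Exactness.* By (5), $-\pi$ separates the iterate of every round that is not exact. After a shift and a scaling, $-\pi$ is $\gamma^*$-spaced. Thus an exact round occurs by the end of the first phase with $\gamma\le\gamma^*$. The bounds on the phase lengths grow geometrically, which gives the stated total.

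*Running time.* The iterates and the values $f(A)$ have encoding length polynomial in the input. If the hull of the iterates misses $\mathcal P$, then by (3), for some chain, the system
$$y\ge0,\qquad\sum_iy_i\big(p_j(A_i)-f(A_i)\big)\ge1\quad\forall j$$
is feasible. A vertex of it has polynomial encoding length, regardless of the number of iterates. It yields a $\gamma$-spaced separating vector with $\log(1/\gamma)$ polynomially bounded. So the scheme stops in a phase where $\log(1/\gamma)$ is polynomial.

Finally, $h(c)$ is the value of a linear program of size $O(NT)$. By duality, steps 1 and 2 and membership in the closure of $C_\delta$ are linear programs of polynomial size. The set $C_\delta$ lies in $[-1,2]^r$ and contains a computable cube of side $2\delta$. It can therefore be sampled in polynomial time [18]. ∎

## V. LOWER BOUNDS

Our lower bounds use the following production system.

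**Lemma 4.** *Let $\pi\ge0$ be nonzero, and consider finitely many points $q$ with $\pi\cdot q\le\min_{p\in\mathcal P}\pi\cdot p-1$. For every large enough constant demand $D$, there are two units such that $\mathrm{OPT}=1$ and $\pi$ is a marginal price vector. Each of the points $q$ has cost $0$, with dispatch $(D+q,0)$, and is optimal in every model that contains it.*

*Proof.* Both units produce in a large box $[0,L]^T$. The first is a reservoir with zero cost and the constraint $\pi\cdot z\le\min_{p\in\mathcal P}\pi\cdot(D+p)-1$. The second has cost vector $\pi$. Then $\varphi(p)\ge(1+\pi\cdot p-\min_{p'\in\mathcal P}\pi\cdot p')^+$, with equality when $D+p\in[0,L]^T$. ∎

### A. A subfleet that no small model follows closely

Fix $g\ge1$ with $2g\le T-2$. Let $\mathcal S$ be a family of subsets of $\mathcal T$ such that, whenever $X\subseteq G\subseteq\mathcal T$ and $|G|=2g$, some $S\in\mathcal S$ has $S\cap G=X$. There are at most $(2T)^{2g}$ such pairs, and a uniformly random set serves a given pair with probability $4^{-g}$. So we can take $|\mathcal S|\le\lceil4^g\,2g\ln(2T)\rceil$.

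Take a set of slots $\Gamma$ and two further slots $t^+,t^-$, called **pivots**. For each $S\in\mathcal S$ and $k\in\{0,\dots,T\}$, create a vehicle with a weight $w_{S,k}>0$:

- It must receive exactly $(T+k)\,w_{S,k}$ units of energy, and cannot discharge.
- Its power limit is $w_{S,k}$ on $S\cap\Gamma$, is $Tw_{S,k}$ on each pivot, and is $0$ elsewhere.

Let $K$ be the constraint set of this subfleet, and $E$ its total energy.

Let $U\subseteq\Gamma$, and suppose that
$$c_t\ge c_{t^+}\ge c_{t^-}\ge c_{t'}\qquad\forall t\in U,\ t'\in\Gamma\setminus U.\tag{6}$$
To maximize $c\cdot p$, each vehicle fills $U\cap S$, then $t^+$, then $t^-$, and never needs another slot. So $c$ is maximized over $K$ by the point $v(U)$ whose nonzero coordinates are among
$$
\begin{aligned}
v(U)_t&=W_t:=\sum_{S\ni t}\sum_k w_{S,k}\qquad(t\in U),\\
v(U)_{t^-}&=y_U(w):=\sum_{S,k}w_{S,k}\,(k-|U\cap S|)^+,\\
v(U)_{t^+}&=E-W(U)-y_U(w).
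\end{aligned}\tag{7}
$$
This point does not depend on the order of $c$ within $U$ or within $\Gamma\setminus U$. That is what will let us reuse the same slots in later rounds. Put $d=e_{t^+}-e_{t^-}$.

**Lemma 5.** *For every $s$, there are positive integer weights with the following property. Let $U_0,G\subseteq\Gamma$ be disjoint, with $|G|=2g$. Let $Q$ be a set of the form (1), of size at most $s$, that contains $u+\eta K$ for some $u\in\mathbb R^T$ and $\eta>0$. Then at most $s+2T$ of the points*
$$u+\eta\big(v(U_0\cup X)+d\big),\qquad X\subset G,\ |X|=g,$$
*lie outside $Q$.*

*Proof.* Dilations preserve size, so we may take $\eta=1$. It suffices to prove the statement with $\varepsilon d$ in place of $d$, for some $\varepsilon>0$. Indeed, we can then multiply the weights by an integer larger than $1/\varepsilon$ and use the convexity of $Q$.

*Step 1: the linear forms $w\mapsto y_{U_0\cup X}(w)$ are independent.* Fix a $g$-subset $X_0$ of $G$. Choose $S\in\mathcal S$ with $S\cap G=X_0$, and let $k=|U_0\cap S|+g$, so that $1\le k\le T-1$. Consider the vector $w$ with entries $1,-2,1$ at $(S,k-1),(S,k),(S,k+1)$, and zero elsewhere. Then $y_U(w)$ is $1$ if $|U\cap S|=k$, and $0$ otherwise. For $U=U_0\cup X$ with $|X|=g$, this equality holds exactly when $X=X_0$.

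*Step 2: a model has few degrees of freedom.* Fix $U_0$, $G$, and a collection $\mathcal X$ of $s+2T+1$ subsets of $G$ of size $g$. If there is no such collection, the lemma is trivial.

Treat the nonzero coefficients of $Q$, the vector $u$, the numbers $W_t$ for $t\in\Gamma$, and $E$ as free parameters. There are at most $s+2T$ of them. Let $L_X(y)$ be the point (7) for $U=U_0\cup X$, with $y_U(w)$ replaced by a real variable $y$. Define
$$\mu_X=\min\{y:\ u+L_X(y)\in Q\}.$$
This is a linear program whose data are polynomials in the parameters. When its value is finite, its dual has a basic optimal solution. By Cramer's rule, $\mu_X$ is then a rational function of the parameters, determined by the sparsity pattern of (1) and by the basis.

After deleting zero rows and unused variables, there are finitely many patterns and bases. For each choice of a pattern and of one basis per $X\in\mathcal X$, we get $s+2T+1$ rational functions of at most $s+2T$ variables. They satisfy a nonzero polynomial relation. Multiplying these relations gives a nonzero polynomial $\Psi$ that vanishes on every finite vector $(\mu_X)_{X\in\mathcal X}$.

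*Step 3: choice of the weights.* By Step 1, $\Psi\big((y_{U_0\cup X}(w))_{X\in\mathcal X}\big)$ is a nonzero polynomial in $w$. There are finitely many triples $(U_0,G,\mathcal X)$, so some positive integer vector $w$ is a root of none of these polynomials. Zero sets are closed. Hence there is $\varepsilon>0$ such that each vector $(y_{U_0\cup X}(w))_{X\in\mathcal X}$ is at sup-distance more than $\varepsilon$ from the zero set of its $\Psi$.

Suppose that $Q\supseteq u+K$ excludes $u+v(U_0\cup X)+\varepsilon d$ for all $X\in\mathcal X$. Since $Q$ is convex and contains $u+v(U_0\cup X)$, we get
$$y_{U_0\cup X}(w)-\varepsilon<\mu_X\le y_{U_0\cup X}(w)\qquad\forall X\in\mathcal X.$$
This contradicts the choice of $\varepsilon$. ∎

**Corollary 1.** *There is a fleet for which every model $Q=\mathcal P$ has size $\Omega(2^T/\sqrt T)$.*

*Proof.* Take $g=\lfloor T/2\rfloor-1$, $\Gamma=G$, $\mathcal P=K$ and $s=\binom{2g}{g}-2T-1$. A vector satisfying (6) with $c_{t^+}>c_{t^-}$ separates $v(U)+d$. So an exact model excludes all $\binom{2g}{g}$ points of Lemma 5, and has size greater than $s$. ∎

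### B. Proof of the lower bound of Theorem 1

We hide an approximate ordering of the slots, carrying about $T\lambda$ bits. Each round will reveal at most $2g$ of them.

*Parameters.* Let $g$ be the least integer with
$$\binom{2g}{g}\ge2T(s+2T).\tag{8}$$
Then $2g=(1+o(1))(\ell+\log T)$ and $4^g=O(sT^2)$. Put $\nu_0=T/(2g+4)$ and $H=\lfloor\log(\nu_0/\lambda)\rfloor+1$. Let $\nu$ be the largest multiple of $2^{H-1}$ not exceeding $\nu_0$. Then $H=(1-o(1))\lambda$ and $\nu\ge(1-1/\lambda)\nu_0$. Thus, for large $T$,
$$R:=H\nu=(1-o(1))\frac{T\lambda}{\ell+\log T},\qquad R\le T,\qquad 3\cdot2^H\le T.$$

*The fleet.* Reserve $\nu$ disjoint **cells** of $2g$ slots each. For every binary word $\beta$ of length less than $H$, reserve two further slots $t^+_\beta,t^-_\beta$. This uses at most $2g\nu+2^{H+1}\le T$ slots.

For $0\le i<H$, partition the list of cells into runs of $2^i$ consecutive cells. Call the union of such a run a **group** of depth $i$. A **step** of depth $i$ is a pair $(\beta,\Gamma)$, where $\beta$ is a word of length $i$ and $\Gamma$ is a group of depth $i$. There are $\nu$ steps of each depth. Number all steps $1,\dots,R$ by nondecreasing depth.

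For step $j=(\beta,\Gamma)$, let $K_j$ be the subfleet of Lemma 5 on $\Gamma$, with pivots $t_\beta^\pm$. Let $E_j$ be its total energy, $d_j$ its vector $d$, and $o_j$ a fixed point of $K_j$. Define, by downward induction,
$$\eta_j=1+T\sum_{i>j}\eta_iE_i,\qquad\text{and set}\qquad\mathcal P=\sum_{j=1}^R\eta_jK_j.$$
This fleet has $R(T+1)|\mathcal S|\le s\cdot\operatorname{poly}(T)$ vehicles. It depends only on $T$ and $s$.

*Random labels.* Each slot of a cell receives a label of $H$ bits, one bit per depth. At step $j=(\beta,\Gamma)$, let $G_j$ be the set of slots of $\Gamma$ whose label begins with $\beta$. Choose a uniformly random $g$-subset $X_j$ of $G_j$. Append $1$ to the labels of $X_j$, and $0$ to those of $G_j\setminus X_j$.

We always have $|G_j|=2g$. This is clear at depth $0$. A group of depth $i+1$ is the union of two groups of depth $i$, and by induction each of them has exactly $g$ slots with any given prefix of length $i+1$.

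Let $U_j$ be the set of slots of $\Gamma$ whose first $|\beta|$ bits are lexicographically greater than $\beta$. Both $U_j$ and $G_j$ are determined by $X_1,\dots,X_{j-1}$. Let $v_j$ be the point $v(U_j\cup X_j)$ of $K_j$, and put
$$q_j=\sum_{i<j}\eta_iv_i+\eta_j(v_j+d_j)+\sum_{i>j}\eta_io_i.$$
This point is determined by $X_1,\dots,X_j$.

*One vector separates all the $q_j$.* Read the final labels as integers, and give a slot with label $x$ the value $c_t=3x$. If $x_\beta$ denotes the label $\beta10\cdots0$, set
$$c_{t^+_\beta}=3x_\beta-1,\qquad c_{t^-_\beta}=3x_\beta-2.$$
Set $c_t=0$ on unused slots, so that $0\le c\le T$.

At step $j=(\beta,\Gamma)$, the slots of $\Gamma$ with label at least $x_\beta$ are exactly those of $U_j\cup X_j$. So (6) holds, and $v_j$ maximizes $c$ over $K_j$. Hence $h(c)=\sum_i\eta_i\,c\cdot v_i$. As $c\cdot d_j=1$,
$$c\cdot q_j-h(c)=\eta_j-\sum_{i>j}\eta_i\,c\cdot(v_i-o_i)\ \ge\ \eta_j-T\sum_{i>j}\eta_iE_i=1.$$

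The $q_j$ and the points of $\mathcal P$ all have the same total energy. So Lemma 4 applies with $\pi_t=T+1-c_t$, an integer between $1$ and $n$. There are finitely many labelings, and we use the same demand $D$ for all of them.

*The run.* In round $j$, the solver returns $q_j$ if $q_j\in Q_j$. Condition on the random choices of the scheme and on $X_1,\dots,X_{j-1}$, and suppose that the solver has returned $q_1,\dots,q_{j-1}$. Then $Q_j$ is fixed, while $X_j$ is still uniform. Moreover $Q_j\supseteq\mathcal P\supseteq u+\eta_jK_j$, for the fixed vector $u=\sum_{i<j}\eta_iv_i+\sum_{i>j}\eta_io_i$. By Lemma 5 and (8),
$$\Pr[q_j\notin Q_j]\le\frac{s+2T}{\binom{2g}{g}}\le\frac1{2T}.$$
Since $R\le T$, with probability at least $1/2$ all the first $R$ rounds return cost $0$, whereas $\mathrm{OPT}=1$. By averaging, this holds for some fixed labeling. ∎

**Remark 2 (ties are not essential).** With a general convex piecewise linear cost, the bound also holds for a solver that always returns the lexicographically smallest minimizer.

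Take $o$ in the relative interior of $\mathcal P$. Put $q'_j=(1-\delta)q_j+\delta o$, with $\delta>0$ small enough that $c$ still separates these points, and put $q'_{R+1}=o$. Let $\varphi(p)$ be the least value of $\sum_j\Lambda^jy_j$ over convex combinations $p=\sum_j y_jq_j'$.

Each $d_j$ is parallel to $\mathcal P$, as the vehicles with $k=0$ show. So all these points lie in the affine hull of $\mathcal P$. A model containing $q_j$ contains a ball of that space around $q'_j$, whose radius does not depend on the model. Let $\kappa$ be the diameter of the set of points $q'_i$ divided by this radius.

Suppose that a feasible combination has weight $\tau>0$ on indices above $j$. Move that weight to $q'_j$, add a further weight $\kappa\tau$ to $q'_j$, and normalize. The result is a convex combination of the old point and a point of the ball, so it is feasible. It is strictly cheaper if $\Lambda>1+\kappa$. Thus the minimizers depend only on the model and on $X_1,\dots,X_j$, and cost at most $\Lambda^j$.

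On the other hand, every combination lying in $\mathcal P$ has a weight on $o$ that is bounded away from zero. So $\mathrm{OPT}>\Lambda^R$ for large $\Lambda$. Choosing $\delta$ and $\Lambda$ uniformly over the labelings, the argument above applies unchanged.

### C. Cuts computed from the last iterate only

The loop of [1] starts from the naive aggregation, which sums the power and energy bounds of the vehicles. It then adds the inequalities met while minimizing $A\mapsto f(A)-p_j(A)$. With a deterministic minimization routine started afresh, these depend only on the fleet and on $p_j$.

**Proposition 2.** *Let $T=4g\ge8$. There is a fleet of two vehicles for which all $2^{T+1}-2$ inequalities (2) define facets. Consider a loop that starts from the naive aggregation and adds at most $m$ of them per round, as a function of the fleet and the current iterate. For some two units and some choice of optimal solutions, none of its first $\lfloor(4/3)^{T/8}/\sqrt m\rfloor$ rounds is exact.*

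*Proof.* Let $w=g-1$. Both vehicles have power bounds $0$ and $w$. The first receives at most $w$ in total, and the second at least $w(T-1)$. In terms of $x=p-w\mathbf 1$, extended to $V$ as in Section III, the inequalities (2) read $x(A)\le w$. The point
$$x=w\Big(\frac{\mathbf 1_A}{|A|}-\frac{\mathbf 1_{V\setminus A}}{|V\setminus A|}\Big)$$
is feasible, and is tight for $A$ only. So each inequality defines a facet.

Split the horizon into $g$ blocks of four consecutive slots, and each block into two consecutive pairs. In each pair, set $\pi_t=1$ on a uniformly random slot and $\pi_t=0$ on the other.

To define $q_j$, start from $w\mathbf 1$. In each block, pick one pair uniformly at random, and move one unit of energy to its slot of price $0$. These picks are independent over blocks and over $j$. Each $q_j$ satisfies the naive bounds. It has $\pi\cdot x=-g$, whereas the minimum over $\mathcal P$ is $-w=-g+1$. So Lemma 4 applies.

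The point $q_k$ violates an inequality only if that inequality identifies the slot of price $0$ in all $g$ pairs used by $q_k$. An inequality computed from $q_j$ is independent of the prices in the pairs that $q_j$ does not use. For $j<k$, it is therefore violated by $q_k$ with probability at most $(\frac12+\frac14)^g$.

If $R^2m\le(4/3)^g$, a union bound gives an outcome in which each of $q_1,\dots,q_R$ satisfies all the cuts computed from its predecessors. The solver may return these points in turn. ∎

Unlike Theorem 1, this example relies on the solver's freedom to choose among optimal solutions.

## VI. CONCLUDING REMARKS

Integrating an EV fleet exactly through relaxations of polynomial size takes $\Theta(T)$ solves of a convex UC problem. The g-polymatroid inequalities achieve this bound when they are selected using all past iterates. These are worst-case results: the fleets of Theorem 1 have weights of very different magnitudes, and the experiments of [1] suggest that real fleets are easier.

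Convexity of production cannot simply be dropped. If the zero-cost profiles are exactly the points $v(X)+d$ of Corollary 1, then every model of subexponential size has value $0$, although none of these profiles is feasible.

Two questions remain open. First, we do not know whether a polynomial-time scheme can have a number of rounds polynomial in $T$ alone, without the dependence on $\gamma^*$ in Theorem 2. Second, our lower bound covers relaxations only, and schemes that also submit inner approximations of the fleet might need fewer solves.

## REFERENCES

[1] H. Arvis, O. Beaude, N. Gast, S. Gaubert, and B. Gaujal, "Integrating aggregated electric vehicle flexibilities in unit commitment models using submodular optimization," arXiv preprint, Nov. 2025.

[2] K. Mukhi, G. Loho, and A. Abate, "Exact characterization of aggregate flexibility via generalized polymatroids," arXiv:2503.23458, 2025.

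[3] D. Angeli, Z. Dong, and G. Strbac, "Exact aggregate models for optimal management of heterogeneous fleets of storage devices," arXiv:2111.02395, 2021.

[4] D. Dadush, L. A. Végh, and G. Zambelli, "On finding exact solutions of linear programs in the oracle model," in *Proc. SODA*, 2022; arXiv:2606.11820.

[5] K. Chandrasekaran, L. A. Végh, and S. Vempala, "The cutting plane method is polynomial for perfect matchings," *Math. Oper. Res.*, vol. 41, 2016.

[6] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Sec. 3.3. Kluwer, 2004.

[7] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[8] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *Proc. PODS*, 2019.

[9] M. Braverman, G. Kol, S. Moran, and R. R. Saxena, "Convex set disjointness, distributed learning of halfspaces, and LP feasibility," arXiv:1909.03547, 2019.

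[10] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[11] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

[12] T. Oki and S. Sakaue, "Finite and corruption-robust regret bounds in online inverse linear optimization under M-convex action sets," arXiv:2602.01682, 2026.

[13] A. Liu, R. Paes Leme, and J. Schneider, "Optimal contextual pricing and extensions," in *Proc. SODA*, 2021.

[14] H. Jiang, "Minimizing convex functions with integral minimizers," in *Proc. SODA*, 2021.

[15] S. Fiorini, T. Rothvoß, and H. R. Tiwary, "Extended formulations for polygons," *Discrete Comput. Geom.*, vol. 48, 2012.

[16] A. Padrol, "Extension complexity of polytopes with few vertices or facets," *SIAM J. Discrete Math.*, vol. 30, 2016.

[17] A. Frank, *Connections in Combinatorial Optimization*. Oxford University Press, 2011.

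[18] M. Dyer, A. Frieze, and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *J. ACM*, vol. 38, 1991.
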